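\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The exact worst-case tail of a studentized martingale array with an integrated regressor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang (2026) obtains the limit law of martingale arrays with a stationary and a nonstationary component, under an assumption on what drives the latter. We determine what remains without that assumption for the $t$-ratio of the $p$th power of a regressor converging to fractional Brownian motion of index $h$. As $z\to\infty$, the largest limiting probability of exceeding $z$ is asymptotic to $(\min\{p,1\}+2ph)\,z^2\log z$ times the normal tail. The lower bound holds for triangular arrays with iid Gaussian errors and an exactly Gaussian regressor, for which Wang's formula would give a standard normal limit. For any one limit law, the ratio to the normal tail is at most $1+2ph$ on logarithmic average, which is sharp when $h=1/2$. For $h=1/2$ and a fixed level, the least valid critical value is asymptotic to $\sqrt{2\log p}$ as $p\to\infty$.
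\end{abstract}

\section{Introduction}

Consider martingale differences $\{\ep_{nj},\cF_{nj}\}$ with unit conditional variances, and $\cF_{n,j-1}$-measurable variables $x_{nj}$ and $u_{nj}$. Suppose that, on $D_{\mathbb R^2}[0,1]$,
\begin{equation}\label{fclt}
\Big(\frac1{\sqrt n}\sum_{j=1}^{[nt]}\ep_{nj},\ x_{n,[nt]}\Big)\Rightarrow (B_t,X_t),
\end{equation}
with $B$ a standard Brownian motion and $X$ continuous. This paper studies the $t$-ratio
\[
T_n=\sum_{j=1}^n f(x_{nj})u_{nj}\ep_{nj}\Big/\Big(\sum_{j=1}^n f^2(x_{nj})u_{nj}^2\Big)^{1/2}.
\]

The classical route to a normal limit requires the conditional variance to converge in probability, and convergence in distribution alone is known to be insufficient (Hall and Heyde, 1980, Chapter 3). Wang (2014, 2026) showed that the weaker convergence suffices under a structural condition, which we call the \emph{driving condition}. In Assumption 2.1 of Wang (2026), it asks that $X$ be adapted to the filtration of a Brownian motion $(B,B_1)$, where $B_1$ is the limit of a martingale array conditionally orthogonal to $\ep_{nj}$. If $u_{nj}$ is stationary and ergodic with mean zero and unit variance, Theorem 2.1 and Remark 2.3 of that paper then give $T_n\to_D N(0,1)$. The driving condition restricts how past errors feed back into the regressor, and it cannot be read off the law of $(B,X)$. We ask how much of the conclusion survives without it.

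If nothing is assumed about the regressor, $\E T_n^2$ can be of order $\log n$ (Chen et al., 2026). If $M$ is a continuous local martingale started at zero, the inequality of Liptser and Spokoiny (2000) bounds $P(M_1>z\langle M\rangle_1^{1/2},\ v_1\le\langle M\rangle_1\le v_2)$ by $Cze^{-z^2/2}(1+\log(v_2/v_1))$ for $z\ge1$; see also de la Pe\~na et al. (2004). This gives the order, though not the constant, of our upper bound. The familiar way to attain such bounds is to stop when the statistic first reaches $z$, as in repeated significance tests (Siegmund, 1985). That is unavailable here, since the sample size is fixed and the law of the whole regressor path is prescribed. Beiglb\"ock et al. (2018) study stopping problems in which only the law of the stopping time is prescribed. Our constraint is that of a causal coupling (Lassalle, 2013), and we know of no earlier sharp bound for the $t$-ratio under it.

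We find the exact worst-case tail when $|f(x)|=|x|^p$ and $X$ is a fractional Brownian motion. The main work is the lower bound. Once the running $t$-ratio is moderately large, we steer the regressor so that the final ratio lands just above $z$, and we compensate on the remaining paths so that the law of the regressor is exactly preserved.

Section 2 states the results, Section 3 translates them into critical values, and Section 4 contains the proofs. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\|\cdot\|$ for the supremum norm on $[0,1]$. The positive constants $c,C$ may vary from line to line, and $0/0=0$.

\section{Main results}

Fix $p>0$, $0<h<1$ and a continuous function $f$ with $|f(x)|=|x|^p$. Put
\[
\ga=1+2ph,\qquad \kappa=\min\{p,1\}+2ph .
\]

\begin{assump}\label{a1}
The array is as in Section 1, and \eqref{fclt} holds with $X$ a standard fractional Brownian motion of index $h$.
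\end{assump}

\begin{assump}\label{a2}
The family $\{u_{nj}^2\}$ is uniformly integrable, and $n^{-1}\sum_{j\le nt}u_{nj}^2\to_P t$ for each $t\in[0,1]$.
\end{assump}

Define
\[
Q(z)=\sup\ \limsup_{n\to\infty}P(T_n>z),
\]
where the supremum is over all arrays satisfying these two assumptions. Call such an array \emph{decoupled} if
\begin{itemize}
\item[(a)] $\ep_{n1},\dots,\ep_{nn}$ are iid $N(0,1)$, $u_{n1}=1$, and $u_{nj}=\sgn\ep_{n,j-1}$ for $j\ge2$;
\item[(b)] $(x_{nj})_{1\le j\le n}$ has exactly the law of $(X_{(j-1)/n})_{1\le j\le n}$;
\item[(c)] $B$ and $X$ in \eqref{fclt} are independent.
\end{itemize}
With $H(x,u)=f(x)u$, a decoupled array meets every hypothesis of Wang's Theorem 2.1 except possibly the driving condition. If it also meets that condition, then $T_n\to_DN(0,1)$.

\begin{thm}\label{t1}
As $z\to\infty$,
\begin{equation}\label{main}
Q(z)\sim\kappa\, z\varphi(z)\log z\sim \kappa\, z^2(\log z)\,\bar\Phi(z).
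\end{equation}
The same relation holds if the supremum is restricted to
\begin{itemize}
\item[(i)] decoupled arrays; or
\item[(ii)] arrays with $u_{nj}\equiv1$ that also satisfy Assumptions 2.1--2.3 of Wang (2026).
\end{itemize}
\end{thm}

\begin{rem}
By (i), independence of $B$ and $X$ is no substitute for the driving condition: it does not even lower the constant $\kappa$. Part (ii) concerns Wang's theorem itself. It gives the heaviest tail that the studentized stochastic integral in his limit can have when the law of $X$ is given.
\end{rem}

\begin{rem}
Outside an event of probability $O(e^{-z^2})$, the variance $\int_0^1|X_t|^{2p}dt$ lies between $cz^{-4ph}$ and $Cz^{2p}$. Optional stopping over this window would suggest the constant $p+2ph$. That value is correct for $p\le1$ and too large for $p>1$. Informally, the variance can be raised far above $z^2$ only by acting before the $t$-ratio has shown any sign of becoming large.
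\end{rem}

The extremal array in Theorem \ref{t1} depends on $z$. The next result describes what a single array can do.

\begin{thm}\label{t2}
(i) Suppose that Assumptions \ref{a1} and \ref{a2} hold and that $T_n\to_DT$ along a subsequence. Then
\begin{equation}\label{avg}
\limsup_{z\to\infty}\frac1{\log z}\int_1^z\frac{P(T>y)}{\bar\Phi(y)}\,\frac{dy}y\le\ga .
\end{equation}
(ii) Let $h=1/2$, $f(x)=-\sgn(x)|x|^p$, $u_{nj}\equiv1$, $\ep_{nj}=\ep_j$ iid $N(0,1)$ and $x_{nj}=n^{-1/2}\sum_{i<j}\ep_i$. Then the average in \eqref{avg} converges to $\ga$.

\noindent (iii) For any $p$, $h$ and any positive function $g(z)\to0$, there is a decoupled array with $T_n\to_DT$ and $\limsup_{z\to\infty}P(T>z)/[g(z)Q(z)]=\infty$.
\end{thm}

\begin{rem}
For $p=1$, the variable $-T$ in (ii) has the Dickey--Fuller $t$ law, whose density was studied by Abadir (1995). Thus, for a linear random walk regressor and on logarithmic average, no feedback is worse than that of the unit root autoregression.
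\end{rem}

The failure of normality is not confined to the far tail.

\begin{thm}\label{t3}
Let $h=1/2$ and let $p\to\infty$. Then $Q(\sqrt{2\vartheta\log p})$ tends to $1$ if $0<\vartheta<1$, and to $0$ if $\vartheta>1$. The same is true for the supremum over decoupled arrays.
\end{thm}

\section{A regression application}

Consider the cointegrating regression
\[
y_j=\theta f(x_j)u_j+\ep_j,\qquad j=1,\dots,n,
\]
in which the joint law may depend on $n$. Suppose that Assumptions \ref{a1} and \ref{a2} hold with $x_{nj}=x_j/d_n$ for some constants $d_n>0$. By homogeneity of $f$, the least squares estimator satisfies $(\sum f^2(x_j)u_j^2)^{1/2}(\hat\theta_n-\theta)=T_n$. The infimum of the one-sided critical values that have asymptotic level $\alpha$ under every feedback mechanism is therefore
\[
c_\alpha=\inf\{z:Q(z)\le\alpha\}.
\]
Inverting Theorems \ref{t1} and \ref{t3} gives the following.

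\begin{cor}
(i) For fixed $p$ and $h$, as $L=\log(1/\alpha)\to\infty$,
\[
c_\alpha^2=2L+\log L+2\log\log L+\log\frac{\kappa^2}{4\pi}+o(1).
\]
(ii) For $h=1/2$ and fixed $\alpha\in(0,1)$, $c_\alpha\sim\sqrt{2\log p}$ as $p\to\infty$.
\end{cor}

The squared normal quantile is $2L-\log L-\log4\pi+o(1)$. For linear $f$, we have $\kappa=2$ under short memory and $\kappa=4-2\mu$ for Wang's long memory index $h=3/2-\mu$. The extremal arrays are triangular and their feedback is nonlinear. We do not claim that they arise from the linear processes in Section 3 of his paper.

\section{Proofs}

We prove the three theorems first and the supporting lemmas afterwards. A \emph{coupling} is a pair $(X,W)$ on a filtered space, where $W$ is a Brownian motion for the filtration and $X$ is continuous, adapted, and distributed as a standard fractional Brownian motion of index $h$. For a coupling, write
\[
A_t=\int_0^t|X_s|^{2p}ds,\quad M_t=\int_0^tf(X_s)dW_s,\quad T=\frac{M_1}{\sqrt{A_1}},\quad Z_\lam(t)=e^{\lam M_t-\lam^2A_t/2},
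\]
and $Z_\lam=Z_\lam(1)$. The function $\Psi_{a,b}(t)=\int_a^be^{rt-r^2/2}dr/r$ is increasing in $t$, and
\begin{equation}\label{mix}
\Psi_{a,b}(T)=\int_0^\infty Z_\lam\,\one\{a\le\lam\sqrt{A_1}\le b\}\,\frac{d\lam}\lam .
\end{equation}
Mixtures of this kind go back to Robbins and Siegmund (1970), and their use as changes of measure is standard in sequential analysis (Siegmund, 1985). Completing the square gives
\begin{equation}\label{laplace}
\Psi_{z/2,2z}(t)\sim\frac1{z\varphi(z)}\qquad\mbox{if } z\to\infty,\ t>0,\ t^2-z^2\to0 .
\end{equation}

\subsection{Proof of Theorem \ref{t1}}

\begin{lem}\label{red}
(a) Under Assumptions \ref{a1} and \ref{a2}, every subsequence has a further subsequence along which $T_n$ converges in law to the variable $T$ of some coupling.
(b) For every coupling there is a decoupled array with $T_n\to_DT$.
\end{lem}

\begin{lem}\label{tails}
For $y>0$, we have $P(A_1>y^{2p})\le P(\|X\|>y)\le Ce^{-cy^2}$ and $P(A_1<y^{2p})\le C\exp(-cy^{-1/h})$. Moreover, for every coupling, $1\le a<b$ and $0<v_1<v_2\le\infty$,
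\begin{equation}\label{window}
\E\big[\Psi_{a,b}(T);\,v_1\le A_1\le v_2\big]\le\int_{a/\sqrt{v_2}}^{b/\sqrt{v_1}}\min\big\{1,\,2P(A_1\ge\lam^{-2})^{1/2}\big\}\frac{d\lam}\lam .
\end{equation}
\end{lem}

\noindent\textbf{The upper bound.}
Take $v_1=(C_1z)^{-4ph}$ and $v_2=(C_1z)^{2p}$, with $C_1$ so large that $P(A_1\notin[v_1,v_2])\le Ce^{-z^2}$. For $a=z/2$ and $b=2z$, the integral in \eqref{window} runs from $cz^{1-p}$ to $Cz^\ga$. Its part below $1$ is bounded, by the upper tail estimate for $A_1$. The integral is therefore at most $\kappa\log z+C$. By Markov's inequality and \eqref{laplace}, uniformly over couplings,
\begin{equation}\label{upper}
P(T\ge z)\le(\kappa+o(1))\,z\varphi(z)\log z .
\end{equation}
Lemma \ref{red}(a) transfers this bound to $Q$.

\medskip\noindent\textbf{The lower bound.}
Fix a small $\eta\in(0,1/4)$, let $z$ be large, and put $\ell=\log z$. We write $a\lesssim b$ if $a\le\ell^Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$. The symbol $\asymp$ denotes equality up to constant factors. Constants depend only on $p,h,\eta$.

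\medskip\noindent\emph{Step 1: the grid and the reference measure.}
We use a grid $0=t_0<\dots<t_K=1$. Block $k$ is $[t_k,t_{k+1}]$ and has length $\tau_k$. Let $t_1$ be the power of $2$ in $(z^{-2}/2,z^{-2}]$. Put $\Delta_j=2^{-j}z^2$, and let $J$ be the largest integer with $\Delta_J\ge\ell^3$. The blocks after block $0$ form three stages.
\begin{itemize}
\item[I.] $t_{k+1}=2t_k$, until time $1/2$ is reached.
\item[II.] $J$ blocks, of lengths $c_*2^{-j/\ga}$, $j=1,\dots,J$.
\item[III.] $N=\lceil\ell^9\rceil$ blocks, each of length $c_*2^{-J/\ga}$.
\end{itemize}
Here $c_*\asymp1$ is chosen so that $t_K=1$. Then $K\le2\ell^9$ and $\tau_{k+1}\asymp\tau_k$.

\begin{lem}\label{split}
Let $\xi_0,\dots,\xi_{K-1}$ be independent standard fractional Brownian motions of index $h$ on $[0,1]$. There are a constant $C_0=C_0(h)\ge1$ and an independent continuous centred Gaussian process $Y$ such that, with $\sigma^2=1/(C_0K)$,
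\begin{equation}\label{dec}
X_t=Y_t+\sigma\sum_{k=0}^{K-1}\tau_k^h\,\xi_k\Big(\frac{(t-t_k)_+}{\tau_k}\wedge1\Big)
\end{equation}
is a standard fractional Brownian motion of index $h$.
\end{lem}

Under the reference measure $P_0$, let $X$ be given by \eqref{dec} and let $W$ be a Brownian motion independent of $(Y,\xi_0,\dots,\xi_{K-1})$. Set
\begin{gather*}
\cX_k=\sigma(Y,\xi_0,\dots,\xi_{k-1}),\qquad \cG_k=\cX_k\vee\sigma(W_s,s\le t_k),\\
\Theta_k=M_{t_k}/\sqrt{A_{t_k}},\qquad \chi_k=\tau_k^{-h}X_{t_k}.
\end{gather*}
Fix a smooth $\psi$ with compact support in $(0,1)$ and $\int_0^1|\psi|^{2p}=1$. Define the tube
\[
D_k(a,\delta)=\Big\{\sup_{0\le v\le1}\big|\tau_k^{-h}X_{t_k+v\tau_k}-(1-v)\chi_k-a\psi(v)\big|\le2\delta\Big\}.
\]
On this event $|\chi_{k+1}|\le C\delta$, and
\begin{equation}\label{incr}
A_{t_{k+1}}-A_{t_k}=(1+o(1))\,a^{2p}\tau_k^\ga\qquad\mbox{if }(|\chi_k|+\delta)/a\to0 .
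\end{equation}

\begin{lem}\label{tube}
There is an event $\Omega_Y\in\sigma(Y)$ with $P_0(\Omega_Y)\to1$ on which, for all $k$, $a>0$ and $0<\delta\le1$,
\[
-\log P_0\big(D_k(a,\delta)\mid\cG_k\big)\lesssim\chi_k^2+a^2+\delta^{-1/h}.
\]
\end{lem}

The next lemma allows us to force such events when $\Theta_k$ is large, without altering the law of $X$.

\begin{lem}\label{hide}
For $1\le k<K$, let $G_k\in\cG_k$, $D_k\in\cG_k\vee\sigma(\xi_k)$ and $\pi_k=P_0(D_k\mid\cG_k)$. Suppose that
\begin{equation}\label{budget}
\Theta_k\ge\ell\quad\mbox{and}\quad\pi_k\ge\exp\{-\Theta_k^2/(8K)\}\qquad\mbox{on }G_k .
\end{equation}
For large $z$, there are $\cG_k\vee\sigma(\xi_k)$-measurable $l_k\ge0$ with $\E_0(l_k\mid\cG_k)=1$ such that, writing $L_k=\prod_{1\le i<k}l_i$,
\begin{itemize}
\item[(a)] $l_k=0$ on $G_k\setminus D_k$, and $l_k\le1+1/K$ off $G_k$;
\item[(b)] under $dP=L_K\,dP_0$, the law of $(Y,\xi_0,\dots,\xi_{K-1})$ is the same as under $P_0$;
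\item[(c)] under $P$, the increments of $W$ on block $k$ form a Brownian motion independent of $\cG_k\vee\sigma(\xi_k)$, for $0\le k<K$.
\end{itemize}
In particular, $(X,W)$ is a coupling under $P$, for the filtration that reveals $Y$ at time $0$ and $\xi_k$ at time $t_k$.
\end{lem}

\noindent\emph{Step 2: the steering rule.}
Let $\nu=\min\{k\ge1:\Theta_k\ge z^{2\eta}\}$ and $\hat\lam_k=\Theta_k/\sqrt{A_{t_k}}$. The intended increase of $\Theta^2$ over block $k$ is
\[
w_k=\begin{cases}
z^2/\ell^2&\mbox{in Stage I},\\
z^2-\Delta_j-\Theta_k^2&\mbox{in the $j$th block of Stage II},\\
\ell^{-5}&\mbox{in Stage III, before $\Theta_k^2$ first exceeds $z^2+1/\ell$ in that stage},\\
\ell^{-5}/N&\mbox{in the rest of Stage III}.
\end{cases}
\]
If $k\ge\nu$, $\Theta_k\ge z^\eta$ and $w_k>0$, put $D_k=D_k(a_k,\delta_k)$ with
\[
a_k=\min\Big\{z^{-\eta}\Theta_k,\ \Big(\frac{w_k}{\hat\lam_k^2\tau_k^\ga}\Big)^{1/(2p)}\Big\},\qquad\delta_k=(z^{-\eta}\Theta_k)^{-2h};
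\]
otherwise $D_k$ does not occur. Let $G_k$ be the event that these three conditions hold and $\pi_k\ge\exp\{-\Theta_k^2/(8K)\}$. Let $P$ be the measure given by Lemma \ref{hide}.

On each block the integrand $f(X)$ is known at the start, so $dP_\lam=Z_\lam\,dP$ is a probability measure. Put
\[
\Lambda=\big[z^{(1-p)_++(p+3)\eta},\ z^{\ga-4ph\eta}\big].
\]
We shall prove that, uniformly in $\lam\in\Lambda$,
\begin{equation}\label{land}
P_\lam\big(z<T<\sqrt{z^2+2/\ell},\ \ z/2\le\lam\sqrt{A_1}\le2z\big)\to1 .
\end{equation}
The left endpoint of $\Lambda$ ensures that
\begin{equation}\label{grow}
\lam(z^{-\eta}r)^p\ge z^{3\eta}r\qquad(1\le r\le z).
\end{equation}

\noindent\emph{Step 3: a good event.}
By the Girsanov and Dambis--Dubins--Schwarz theorems, under $P_\lam$ we have $\lam M_t=\lam^2A_t+\beta(\lam^2A_t)$, where $\beta$ is a Brownian motion on an extension of the space. Consider the following events:
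\begin{itemize}
\item[(E1)] $\Omega_Y$;
\item[(E2)] $|X_{t_k}|\le\ell t_k^h$ and $\ell^{-2p}\le A_{t_k}/t_k^\ga\le\ell^{2p}$ for $1\le k\le\nu\wedge K$;
\item[(E3)] $|\beta(s')-\beta(s)|\le\frac\ell4\sqrt{s'-s}$ whenever $0\le s<s'\le4z^2$ and $s'-s\ge z^{-3\ga}$.
\end{itemize}
Each has $P_\lam$-probability tending to one, uniformly in $\lam$. For (E1), the law of $Y$ is unchanged. For (E3), use a grid of mesh $z^{-3\ga}$ and a union bound over polynomially many events of probability at most $Ce^{-c\ell^2}$. For (E2), let $F_k\in\cX_k$ be the event that the bounds fail at $k$. On $\{\nu\ge k\}$ we have $L_k\le e$, so
\[
P_\lam(F_k,\ \nu\ge k)\le e\,\E_0[Z_\lam(t_k);F_k]=e\,P_0(F_k)\le Ce^{-c\ell}
\]
by self-similarity and Lemma \ref{tails}. The sum over $k\le K$ tends to zero. We now work on the intersection of the three events, where the argument is deterministic.

Put $s_k=\lam^2A_{t_k}$, $r_k=\sqrt{s_k}$ and $\rho_k=\lam t_k^{\ga/2}$. Then $s_1\ge z^{-3\ga}$, and $\Theta_k=r_k+y(s_k)$ with $y(s)=\beta(s)/\sqrt s$. For $s\ge z^{-3\ga}$ and $s,s'$ as in (E3), we have $|y(s)|,|y(s')|\le\ell/4$ and $|y(s')-y(s)|\le\frac\ell2\sqrt{(s'-s)/s'}$. Since $\Theta_k^2=s_k+2\beta(s_k)+y^2(s_k)$, it follows that
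\begin{align}
|\Theta_k-r_k|&\le\ell&&\mbox{if }s_k\le4z^2,\label{e1}\\
|\Theta_{k'}^2-\Theta_k^2-(s_{k'}-s_k)|&\le\ell\sqrt{s_{k'}-s_k}&&\mbox{if }s_k\ge\ell^2,\ s_k+z^{-1}\le s_{k'}\le4z^2.\label{e2}
\end{align}
For $k\le\nu\wedge K$, (E2) gives $r_k\approx\rho_k$. Also $\rho_1\le1$ and $\rho_{k+1}\asymp\rho_k$. If $k<\nu$ and $r_k\le z$, then $r_k\le z^{2\eta}+\ell$ by \eqref{e1}, and hence $r_{k+1}\lesssim z^{2\eta}$. By induction, $\rho_k\lesssim z^{2\eta}$ for all $k\le\nu\wedge K$. Since $\lam\ge z^{3\eta}$, the index $\nu$ lies in Stage I, and
\[
t_\nu\to0,\qquad r_\nu\approx\rho_\nu\approx z^{2\eta},\qquad r_\nu\ge z^{2\eta}-\ell .
\]
As $r_k$ increases with $k$, we get $\Theta_k\sim r_k$ and $\hat\lam_k\sim\lam$ uniformly over $k\ge\nu$ with $s_k\le4z^2$.

\medskip\noindent\emph{Step 4: one block.}
Let $\nu\le k<K$ and suppose that, with fixed implicit constants,
\begin{equation}\label{hyp}
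\min\{\rho_i,z\}\lesssim r_i\le2z,\qquad w_i\approx z^2(\tau_i/t_i)^\ga\qquad(\nu\le i\le k).
\end{equation}
We claim that $G_k\cap D_k$ occurs, almost surely, and that
\begin{equation}\label{step}
s_{k+1}-s_k=(1+o(1))\min\big\{\lam^2\tau_k^\ga(z^{-\eta}r_k)^{2p},\ w_k\big\},
\end{equation}
uniformly in $k$. By induction, we may assume this for the earlier indices.

Put $\bar a_k=\min\{1,(z/\rho_k)^{1/p}\}$. The second entry in the definition of $a_k$ is $\approx(z/\rho_k)^{1/p}$, so $a_k\gtrsim\bar a_k$. We also have
\[
\delta_k\lesssim z^{-2h\eta}\,\bar a_k .
\]
If $\rho_k\le z$, this follows from $\Theta_k\ge z^{2\eta}/2$. If $\rho_k>z$, then $\Theta_k\approx z$, so $\delta_k\lesssim z^{-2h+2h\eta}$, while $\bar a_k\ge(z/\lam)^{1/p}\ge z^{-2h+4h\eta}$. In both cases $\delta_k=o(a_k)$.

Next, $|\chi_k|=o(a_k)$. For $k>\nu$, this follows from $|\chi_k|\le C\delta_{k-1}$ and $\bar a_{k-1}\asymp\bar a_k$. For $k=\nu$, we have $|\chi_\nu|\le\ell$ by (E2), while $a_\nu$ exceeds a positive power of $z$. Lemma \ref{tube} now gives
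\[
-\log\pi_k\lesssim a_k^2+\delta_k^{-1/h}\le2z^{-2\eta}\Theta_k^2 .
\]
Since $K\le 2\ell^9$, the event $G_k$ occurs. So does $D_k$, by Lemma \ref{hide}(a). Now \eqref{incr} yields \eqref{step}.

\medskip\noindent\emph{Step 5: the three stages.}
In Stage I, $\tau_k=t_k$, so the second condition in \eqref{hyp} holds. The first holds at $k=\nu$. It propagates with fixed constants, because \eqref{step} gives
\[
\tfrac12\min\{\rho_k^2,z^2/\ell^2\}\le s_{k+1}-s_k\le2z^2/\ell^2
\]
and Stage I has $O(\ell)$ blocks. In particular, $r_k=o(z)$ up to time $1/2$. In the last $\lceil1/\eta\rceil$ blocks of the stage we have $k\ge\nu$ and $\tau_k\asymp1$. There \eqref{grow} and \eqref{step} give $r_{k+1}\ge\min\{z^\eta r_k,z/(2\ell)\}$. Hence $r_k\ge z/(2\ell)$ from time $1/2$ on.

In Stages II and III, \eqref{hyp} therefore reduces to $r_i\le2z$ and $w_i\approx z^2\tau_i^\ga$. When these hold, \eqref{grow} shows that the first entry of the minimum in \eqref{step} is $\gtrsim z^{2+6\eta}\tau_k^\ga$. Thus
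\begin{equation}\label{step2}
s_{k+1}-s_k=(1+o(1))\,w_k .
\end{equation}

After the $j$th block of Stage II, we claim that
\[
|z^2-\Theta^2-\Delta_j|\le\Delta_j/4,\qquad r\le z+\ell .
\]
This is true for $j=0$. If it is true for $j-1$, then $\Delta_j/2\le w_k\le3\Delta_j/2$ in the $j$th block. Since $\Delta_j\asymp z^2\tau_k^\ga$, \eqref{step2} applies, and $s_{k+1}\le4z^2$. By \eqref{e2} and $\Delta_j\ge\ell^3$,
\[
\Theta_{k+1}^2=\Theta_k^2+w_k+o(\Delta_j)=z^2-\Delta_j+o(\Delta_j).
\]
Together with \eqref{e1}, this proves the claim.

Stage III thus starts with $0<z^2-\Theta^2\le3\ell^3$. Here $w_k\approx1\approx z^2\tau_k^\ga$ and the sum of the $w_k$ is $O(\ell^4)$, so \eqref{hyp} and \eqref{step2} hold throughout. If all $N$ blocks had $w_k=\ell^{-5}$, then $\Theta^2$ would increase by $(1+o(1))\ell^4$, by \eqref{e2}. So the level $z^2+1/\ell$ is crossed. By \eqref{e2}, the overshoot is at most $2\ell^{-3/2}$. The remaining blocks together increase $s$ by at most $2\ell^{-5}$, and so change $\Theta^2$ by at most $2\ell^{-3/2}$. Hence $z^2<T^2<z^2+2/\ell$. In view of \eqref{e1}, this proves \eqref{land}.

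\medskip\noindent\emph{Step 6: conclusion.}
Integrate \eqref{land} over $\Lambda$ against $d\lam/\lam$. By \eqref{mix} and \eqref{laplace},
\[
(\kappa-C\eta-o(1))\,\ell\le\E\big[\Psi_{z/2,2z}(T);\ z<T<\sqrt{z^2+2/\ell}\,\big]\le(1+o(1))\frac{P(T>z)}{z\varphi(z)} .
\]
Since $\eta$ is arbitrary, Lemma \ref{red}(b) gives \eqref{main} and (i).

For (ii), we rebuild the law of $(X,W)$ under $P$ from a standard Brownian motion $(W,W',W'')$. On block $0$, construct $X$ as a process adapted to $W'$, using the Volterra representation of fractional Brownian motion. Extract $K$ independent uniform variables from $W''$ on $[0,t_1]$. At each time $t_k$, $k\ge1$, use one of them to draw $X$ on block $k$ from its conditional law given the past of $(X,W)$. By Lemma \ref{hide}(c), this reproduces the joint law, and $X$ is now adapted to a Brownian filtration. Keep $X$ constant after time $1$. Take $x_{nj}=X_{(j-1)/n}$ and $u_{nj}=1$. Use the normalized increments of $W$ as errors, and those of $(W',W'')$ as Wang's auxiliary array. All his assumptions hold, and $T_n\to_PT$. \hfill$\Box$

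\subsection{Proof of Theorem \ref{t2}}

Let $\Gamma(t)=\int_1^{t\vee1}dy/(y\bar\Phi(y))$. The integral in \eqref{avg} equals $I(z)=\E\,\Gamma(T\wedge z)$. As $t\to\infty$,
\begin{equation}\label{Gam}
\Gamma(t)\sim\frac1{t\varphi(t)}\sim\Psi_{1,2t}(t)\sim\Psi_{1,\infty}(t).
\end{equation}

(i) By Lemma \ref{red}(a), $T$ comes from a coupling. For $\eta>0$, \eqref{Gam} and monotonicity give $\Gamma(t\wedge z)\le C_\eta+(1+\eta)\Psi_{1,2z}(t)$ for all $t$. Apply \eqref{window} with $v_1=(C_1z)^{-4ph}$ and $v_2=\infty$. Since $\Gamma(z)P(A_1<v_1)\to0$, we obtain $I(z)\le(1+\eta)\ga\log z+O(1)$.

(ii) The limit is the variable $T$ of the coupling $X=W$, and $\ga=1+p$. The equation $dX=\lam f(X)dt+d\widetilde W$ has an inward drift and does not explode. Hence $Z_\lam$ has mean one, and $X$ solves this equation under $dP_\lam=Z_\lam dP$. Let $U$ be the solution for $\lam=1$. It is ergodic, with invariant density proportional to $\exp(-2|x|^\ga/\ga)$. By scaling, $\lam^2A_1$ has under $P_\lam$ the law of $\int_0^{\lam^{2/\ga}}|U_s|^{2p}ds$. So $\lam^{1-1/\ga}\sqrt{A_1}$ converges in $P_\lam$-probability to a positive constant as $\lam\to\infty$. By \eqref{mix},
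\[
\E\Psi_{1,z}(T)=\int_0^\infty P_\lam(1\le\lam\sqrt{A_1}\le z)\frac{d\lam}\lam\ge(\ga-o(1))\log z .
\]
For $t\le10z$, \eqref{Gam} gives $\Psi_{1,z}(t)\le C_\eta+(1+\eta)\Gamma(t)$. For $t>10z$, we have $\Psi_{1,z}(t)\le e^{zt}\le e^{t^2/10}$, and $\E e^{T_+^2/10}<\infty$ by \eqref{upper}. Hence $(1+\eta)I(10z)\ge(\ga-o(1))\log z$. Together with (i), this proves (ii).

(iii) Choose $z_i\to\infty$ with $g(z_i)\le4^{-i}$, and couplings with $P(T>z_i)\ge Q(z_i)/2$. Select the $i$th coupling at time $0$ with probability $2^{-i}$. The result is a coupling, to which Lemma \ref{red}(b) applies. \hfill$\Box$

\subsection{Proof of Theorem \ref{t3}}

Let $z=\sqrt{2\vartheta\log p}$, and suppose first that $\vartheta>1$. For $R>1$, \eqref{window} and \eqref{laplace} give
\[
P(T\ge z)\le P\big(A_1^{1/(2p)}\notin[1/R,R]\big)+Cz\varphi(z)(\log4+2p\log R),
\]
with an absolute constant $C$. The last term tends to zero, and $A_1^{1/(2p)}\to\|X\|$. Let $p\to\infty$, then $R\to\infty$, and use Lemma \ref{red}(a).

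Now let $\vartheta<\vartheta_1<\vartheta_2<1$, and put $\alpha=\bar\Phi(z)=p^{-\vartheta+o(1)}$. Divide $[0,1]$ into $K=[p^{2\vartheta_1}]$ blocks $[(k-1)/K,k/K]$. Let $M^{(k)}$ and $A^{(k)}$ be the increments of $M$ and $A$ on block $k$, and put $N_k=M^{(k)}/\sqrt{A^{(k)}}$. Under $P_0$, let $X$ and $W$ be independent Brownian motions, so that the $N_k$ are iid $N(0,1)$ and independent of $X$.

Let $t^*$ maximize $|X|$, let $k^*$ be its block, and put $q_k=P_0(k^*=k\mid X_s,s\le k/K)$. If $0<q_k\le\alpha$, set
\[
l_k=\one\{k^*=k\}\frac{\one\{N_k>z\}}\alpha+\one\{k^*\ne k\}\frac{1-q_k\one\{N_k>z\}/\alpha}{1-q_k};
\]
otherwise set $l_k=1$. Given $X$, these factors are independent and nonnegative, with mean one. So $dP=\prod_kl_k\,dP_0$ preserves the law of $X$.

Let $\cF_k$ be generated by $(X,W)$ up to time $k/K$. The density of $P$ on $\cF_k$ is
\[
\E_0\Big(\prod_{i\le k}l_i\Bigm|\cF_k\Big)=\E_0\Big(\prod_{i<k}l_i\Bigm|\cF_k\Big).
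\]
Indeed, if $q_k>0$, then $|X|$ has set a record in block $k$, so $k^*\ge k$. The factors $l_i$, $i<k$, are then determined by $\cF_k$, and $\E_0(l_k\mid\cF_k)=1$. The right side does not involve the increments of $W$ on block $k$. Under $P$, these increments thus form a Brownian motion independent of $X$ up to $k/K$ and $W$ up to $(k-1)/K$. Hence $(X,W)$ is a coupling.

By the reflection principle, for $k<K$,
\[
q_k\le\Big(\max_{s\le k/K}|X_s|-|X_{k/K}|\Big)\Big/\sqrt{1-k/K}.
\]
L\'evy's modulus of continuity and $t^*<1$ give $q_{k^*}=O_P(\sqrt{K^{-1}\log K})=o_P(\alpha)$. Also $q_{k^*}>0$ almost surely. Therefore $P(N_{k^*}>z)\to1$.

It remains to show that the other blocks are negligible. Seen from its maximum, a Brownian path consists of two rescaled meanders (Denisov, 1984). The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process $V$ (Imhof, 1984), and $\inf_{s\ge v}V_s=_D\sqrt v\inf_{s\ge1}V_s>0$. Apply this to $X$ and $-X$, whose maxima differ almost surely. Since $t^*$ has a density, $K$ times its distance to the grid is bounded away from zero in probability. It follows that, with probability tending to one, $|X|\le\|X\|-p^{-\vartheta_2}$ outside block $k^*$. On that event,
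\[
A_1-A^{(k^*)}\le\|X\|^{2p}\exp(-2p^{1-\vartheta_2}/\|X\|).
\]
By H\"older continuity, $A_1\ge\|X\|^{2p}/(2p^3)$ for all large $p$. Hence $K(A_1-A^{(k^*)})/A_1\to_P0$.

Under $P$ and given $X$, each $N_k$ with $k\ne k^*$ has density at most $2\varphi$. So
\[
\E\Big(\sum_{k\ne k^*}|M^{(k)}|\Bigm|X\Big)\le2\big[K(A_1-A^{(k^*)})\big]^{1/2},
\]
and $T=(1+o_P(1))N_{k^*}+o_P(1)$. Since $\vartheta<1$ was arbitrary, Lemma \ref{red}(b) completes the proof. \hfill$\Box$

\subsection{Proof of Lemma \ref{red}}

We use the following case of Theorem 2.2 of Kurtz and Protter (1991). If $L^2$-bounded martingales and adapted c\`adl\`ag integrands converge jointly in law in the Skorohod topology, then the stochastic integrals converge jointly with them.

(a) Let $B_n$ be the first coordinate in \eqref{fclt}. Then $[B_n]_1=B_n^2(1)-2\int B_{n-}dB_n\to_P1$. Since its mean is one, $[B_n]_1$ is uniformly integrable. Also $\max_j|\ep_{nj}|/\sqrt n\to_P0$, because $B$ is continuous. Hence $n^{-1}\sum_j\E[\ep_{nj}^2;|\ep_{nj}|>\delta\sqrt n]\to0$ for every $\delta>0$. For any $R>0$,
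\[
\E[u_{nj}^2\ep_{nj}^2;|u_{nj}\ep_{nj}|>\delta\sqrt n]\le\E[u_{nj}^2;|u_{nj}|>R]+R^2\,\E[\ep_{nj}^2;|\ep_{nj}|>\delta\sqrt n/R].
\]
So $W_n(t)=n^{-1/2}\sum_{j\le nt}u_{nj}\ep_{nj}$ satisfies Lindeberg's condition. By Assumption \ref{a2} and the martingale invariance principle, it converges to a Brownian motion.

The adapted pairs $(x_{n,([nt]+1)\wedge n},W_n(t))$ are tight. Let $(X,W)$ be a limit point. Since $W_n$ is bounded in $L^2$, $W$ is a martingale for the filtration of $(X,W)$. By L\'evy's theorem, $(X,W)$ is a coupling. The Kurtz--Protter theorem and $A_1>0$ give $T_n\to_DT$ along the subsequence.

(b) Let $(\cF_t)$ be the natural filtration of the coupling, and put $\cF_{nj}=\cF_{j/n}$, $x_{nj}=X_{(j-1)/n}$ and $u_{n1}=1$. Define recursively
\[
\ep_{nj}=u_{nj}\sqrt n\,(W_{j/n}-W_{(j-1)/n}),\qquad u_{n,j+1}=\sgn\ep_{nj}.
\]
Each $\ep_{nj}$ is $N(0,1)$ and independent of $\cF_{n,j-1}$, and $T_n\to_PT$.

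Independence of $B$ and $X$ follows from a standard argument (compare Rootz\'en, 1980). Let $u^n_t=u_{n,\lceil nt\rceil}$. The Brownian motion $B^n=\int u^ndW$ interpolates the normalized partial sums of the errors. For a deterministic step function $g$, put $\mathcal E^n_t=\exp(i\int_0^tg\,dB^n+\frac12\int_0^tg^2)$. Let $F$ be a bounded functional of $X$, and let $\int\phi\,dW$ be its $L^2$ projection on the stochastic integrals with respect to $W$. Then
\[
\E(F\mathcal E_1^n)-\E F=i\,\E\int_0^1\mathcal E^n_tg_t\phi_tu^n_t\,dt .
\]
Uniformly in $n$, the process $\mathcal E^ng\phi$ can be approximated in $L^1(dt\times dP)$ by bounded processes that are constant on the cells of a fixed grid. Moreover, $\int_s^tu^n\to0$ in $L^2$. So the right side tends to zero, as required. \hfill$\Box$

\subsection{Proof of Lemma \ref{tails}}

The first bound is Fernique's theorem. For the second, put $b=4^{1/(2p)}y$. If $A_1<y^{2p}$, then $|X_t|\le b$ on a set of measure at least $3/4$. For an integer $m$, the counts $n_v=\#\{0\le i<m:|X_{(v+i)/m}|\le b\}$ then satisfy $\int_0^1n_v\,dv\ge3m/4$.

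By the moving average representation, $X_{t+1/m}$ given the path up to $t$ is Gaussian with variance at least $cm^{-2h}$. Take $m=[c'y^{-1/h}]$ with $c'$ small; we may assume $m\ge1$. Then each point after the first is counted with conditional probability at most $1/4$, so $\E e^{n_v}\le e^{1+m/2}$. The Jensen and Markov inequalities give $P(A_1<y^{2p})\le e^{1-m/4}$.

By \eqref{mix}, the left side of \eqref{window} is at most the integral of $\E[Z_\lam;A_1\ge\lam^{-2}]$ against $d\lam/\lam$ over the stated range. This expectation is at most one. Let $S=\inf\{t:A_t\ge\lam^{-2}\}\wedge1$. The process $Z_\lam(t)$ is a supermartingale, and $Z_\lam^2(S)\le eZ_{2\lam}(S)$. Hence
\[
\E[Z_\lam;A_1\ge\lam^{-2}]\le\E[Z_\lam(S);A_S=\lam^{-2}]\le\sqrt e\,P(A_1\ge\lam^{-2})^{1/2}.
\]
This proves \eqref{window}. \hfill$\Box$

\subsection{Proof of Lemma \ref{split}}

For a step function $\phi$ and a fractional Brownian motion $X$,
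\[
\operatorname{Var}\int\phi\,dX=c_h\int|\hat\phi(\omega)|^2|\omega|^{1-2h}d\omega .
\]
The Hilbert transform is bounded on $L^2(|\omega|^ad\omega)$ for $|a|<1$ (see Hunt et al., 1973). On the Fourier side, multiplication by the indicator of a half-line is a combination of the identity and a modulated Hilbert transform. So $\operatorname{Var}\int_I\phi\,dX\le C_0\operatorname{Var}\int\phi\,dX$ for every interval $I$.

Let $\Xi$ be the sum in \eqref{dec}, without the factor $\sigma$. Then
\[
\sigma^2\operatorname{Var}\int\phi\,d\Xi=\sigma^2\sum_k\operatorname{Var}\int_{t_k}^{t_{k+1}}\phi\,dX\le\operatorname{Var}\int\phi\,dX .
\]
The covariance of $X$ minus that of $\sigma\Xi$ is therefore positive semidefinite. Take it as the covariance of $Y$. Since $\E(Y_t-Y_s)^2\le|t-s|^{2h}$, the process $Y$ has a continuous version. \hfill$\Box$

\subsection{Proof of Lemma \ref{tube}}

Let $\xi$ be a standard fractional Brownian motion on $[0,1]$. Its Cameron--Martin space $\cH$ contains the smooth functions vanishing at $0$. Let $\mathcal K$ be the unit ball of $\cH$. We use four facts (see Li and Shao, 2001).
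\begin{itemize}
\item Small balls: $P(\|\xi\|\le\delta)\ge\exp(-C\delta^{-1/h})$ for $0<\delta\le1$.
\item Shifts: $P(\|\xi-g\|\le\delta)\ge e^{-|g|_\cH^2/2}P(\|\xi\|\le\delta)$ for $g\in\cH$.
\item Borell's inequality: $P(\xi\in E+R\mathcal K)\ge\Phi(\Phi^{-1}(P(\xi\in E))+R)$ for closed $E$.
\item Anderson's inequality: adding an independent process to a centred Gaussian process cannot increase the probability of a closed symmetric convex set.
\end{itemize}
The way the first and third are combined below follows Kuelbs and Li (1993).

Put $y_k(v)=\tau_k^{-h}(Y_{t_k+v\tau_k}-Y_{t_k})$, so that $y_k+\sigma\xi_k=_D\xi$. The set $E_\delta=\{\|\cdot\|\le\delta\}+\ell\delta^{-1/(2h)}\mathcal K$ is closed, symmetric and convex. For large $z$,
\[
P_0(y_k\notin E_\delta)\le P(\xi\notin E_\delta)\le\bar\Phi\big(\ell\delta^{-1/(2h)}/2\big).
\]
Let $\Omega_Y$ be the event that $y_k\in E_\delta$ for all $k$ and all $\delta=2^{-i}$, $i\ge0$. Its complement has probability at most $CKe^{-\ell^2/8}\to0$.

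On $\Omega_Y$, for each $k$ and $0<\delta\le1$, there is $g\in\cH$ with $\|y_k-g\|\le\delta$ and $|g|_\cH\lesssim\delta^{-1/(2h)}$. Put $g_1(v)=a\psi(v)-v\chi_k-g(v)$. The tube $D_k(a,\delta)$ contains $\{\|\xi_k-g_1/\sigma\|\le\delta\}$, because $\sigma\le1$. Since $\xi_k$ is independent of $\cG_k$ and $\sigma^{-2}\lesssim1$, the shift and small ball bounds give the result. \hfill$\Box$

\subsection{Proof of Lemma \ref{hide}}

Suppose that $l_1,\dots,l_{k-1}$ have been constructed, with property (a) and $\E_0(L_k\mid\cX_k)=1$. Define
\[
m_k=\E_0\big(L_k\one_{G_k\cap D_k}/\pi_k\mid\cX_{k+1}\big),\qquad\bar m_k=\E_0(m_k\mid\cX_k)=\E_0(L_k\one_{G_k}\mid\cX_k),
\]
and
\[
l_k=\frac{\one_{G_k\cap D_k}}{\pi_k}+\one_{G_k^c}\,\frac{1-m_k}{1-\bar m_k}.
\]
By the form of the earlier factors, \eqref{budget} and convexity,
\[
\frac{L_k\one_{G_k}}{\pi_k}\le e\,\one\{\Theta_k\ge\ell\}\exp\Big(\frac1{8K}\sum_{i=1}^K\Theta_i^2\Big)\le\frac eK\sum_{i=1}^Ke^{\Theta_i^2/8}\,\one\{\Theta_k\ge\ell\}.
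\]
Under $P_0$ and given $\cX_K$, each $\Theta_i$ is $N(0,1)$. The Cauchy--Schwarz inequality gives $m_k\le C\bar\Phi(\ell)^{1/2}\le1/(K+1)$, and the same bound follows for $\bar m_k$. So $l_k\ge0$ and (a) holds.

Since $\xi_k$ is independent of $\cG_k$, we have $\E_0(m_k\mid\cG_k)=\bar m_k$ and $\E_0(L_k\one_{G_k^c}\mid\cX_{k+1})=1-\bar m_k$. The first identity gives $\E_0(l_k\mid\cG_k)=1$. The second gives
\[
\E_0(L_{k+1}\mid\cX_{k+1})=m_k+(1-m_k)=1 .
\]
This completes the induction and proves (b). Finally, the density of $P$ on $\cG_{k+1}$ is $L_{k+1}$, which is $\cG_k\vee\sigma(\xi_k)$-measurable. Property (c) therefore passes from $P_0$ to $P$. \hfill$\Box$

\begin{thebibliography}{99}\small
\bibitem{Ab} Abadir, K. M. (1995). The limiting distribution of the $t$ ratio under a unit root. \emph{Econometric Theory} 11.
\bibitem{BE} Beiglb\"ock, M., M. Eder, C. Elgert and U. Schmock (2018). Geometry of distribution-constrained optimal stopping problems. \emph{Probab. Theory Related Fields} 172.
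\bibitem{Ch} Chen, F., J. Qian, A. Rakhlin and N. Zhivotovskiy (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
\bibitem{dP} de la Pe\~na, V. H., M. J. Klass and T. L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32.
\bibitem{De} Denisov, I. V. (1984). A random walk and a Wiener process near a maximum. \emph{Theory Probab. Appl.} 28.
\bibitem{HH} Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem{HMW} Hunt, R., B. Muckenhoupt and R. Wheeden (1973). Weighted norm inequalities for the conjugate function and Hilbert transform. \emph{Trans. Amer. Math. Soc.} 176.
\bibitem{Im} Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. \emph{J. Appl. Probab.} 21.
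\bibitem{KL} Kuelbs, J. and W. V. Li (1993). Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.} 116.
\bibitem{KP} Kurtz, T. G. and P. Protter (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Ann. Probab.} 19.
\bibitem{La} Lassalle, R. (2013). Causal transference plans and their Monge--Kantorovich problems. arXiv:1303.6925.
\bibitem{LSh} Li, W. V. and Q.-M. Shao (2001). Gaussian processes: inequalities, small ball probabilities and applications. \emph{Handbook of Statistics} 19.
\bibitem{LSp} Liptser, R. and V. Spokoiny (2000). Deviation probability bound for martingales with applications to statistical estimation. \emph{Statist. Probab. Lett.} 46.
\bibitem{RS} Robbins, H. and D. Siegmund (1970). Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.} 41.
\bibitem{Ro} Rootz\'en, H. (1980). Limit distributions for the error in approximations of stochastic integrals. \emph{Ann. Probab.} 8.
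\bibitem{Si} Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer.
\bibitem{W14} Wang, Q. (2014). Martingale limit theorem revisited and nonlinear cointegrating regression. \emph{Econometric Theory} 30.
\bibitem{W26} Wang, Q. (2026). Limit theorems for a class of martingale arrays with applications in nonlinear cointegrating regression. arXiv:2608.10322.
\end{thebibliography}

\end{document}
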